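# Minimax-Optimal Unbiased Subgraph Estimation for Streaming Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Small subgraphs carry much of the structure of a network, but a network that arrives as a long stream of edges can be stored only in part. Ahmed and Duffield proved that a reservoir of $m$ edges, maintained by priority sampling with adaptive weights, gives an unbiased estimator of every subgraph. We strengthen their theorem to one with optimal variance. Let $R=t/m$ after $t$ arrivals. We show that their estimator of a $k$-edge subgraph has worst-case second moment $\Omega(R^k)$ under every weight rule. We then construct weights and an exactly unbiased estimator with second moment $O(R^{\nu^*})$ when degrees are at most $m$, where $\nu^*$ is the fractional matching number of the subgraph. For a 4-clique the exponent falls from 6 to 2. We give a rate for every degree bound $\Delta$, with a transition at $\Delta=\sqrt{tm}$. No one-pass reservoir algorithm improves this rate by more than a constant factor, provided that $\Delta\ge\sqrt t$ or that $\nu^*$ equals the matching number.

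## 1 Introduction

Counts of triangles, cycles and cliques are widely used to cluster networks and to rank their vertices and edges. When a network is too large to store, a common approach keeps a reservoir of $m$ edges and rescales the subgraphs found in it. Memory is then fixed in advance, and estimates are available at all times.

Adaptive priority sampling (APS), due to Ahmed and Duffield [1], lets the weight of an edge respond to the current sample. Their main theorem [1, Theorem 1] says that the product of the inverse probability estimators of the edges of a subgraph remains unbiased. It does not bound the variance. For general motifs and a fixed reservoir, the best worst-case bound we know of is that of uniform sampling, which pays a factor $R=t/m$ for each edge that has to be stored [7, Theorem 2]. Sampling through vertices can do better [9, 10, 11, 14], but those analyses use preset sampling rates and a random sample size. This leaves open how small the variance from a fixed reservoir can be, and whether a good weight rule for APS attains it.

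**Contributions.** Consider a subgraph with $v$ vertices, $\kappa$ components and fractional matching number $\nu^*$, in a stream of maximum degree at most $\Delta$. Put $D=\max\{1,\Delta/m\}$ and define

$$
\Psi(R,D)=\max\left\{R^{\nu^*}\bar D^{\,v-2\nu^*},\ R^{\kappa}\bar D^{\,v-2\kappa}\right\},\qquad \bar D=\min\{D,R\}. \tag{1}
$$

- We give unbiased estimators with second moment $O(\Psi)$, from one reservoir, for all small subgraphs and all times (Theorem 1). The unbiasedness theorem of [1] is a special case. A variant needs no degree bound and depends on the degrees of the queried vertices only, at a polylogarithmic cost when $m\ge\sqrt t$.
- We prove a lower bound $\Omega(\Psi)$ for all one-pass reservoir algorithms, and for arbitrary one-pass algorithms with $m$ bits (Theorem 2). It covers all motifs when $\Delta\ge\sqrt t$. For smaller $\Delta$ it covers, among others, bipartite motifs and motifs with a perfect matching.
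- We show that the estimator of [1] has worst-case second moment $\Omega(R^k)$ for $k$ edges, whatever the weights (Theorem 3). For local triangle counts with $\Delta\le m$, its worst-case relative squared error is $\Omega(R^2)$, while ours is $O(R)$.

## 2 Hashed Adaptive Sampling Framework

### 2.1 Notation and Problem Definition

The stream consists of distinct edges of a simple graph with integer vertex labels, in an arbitrary order fixed in advance. We identify an edge with its arrival time. Let $K_t$ be the set of the first $t$ edges and $\deg_t(x)$ the degree of $x$ in $K_t$. A subgraph $J$ is a nonempty set of edges, and $V(J)$ is the set of their endpoints. The target is $S_{J,t}=I(J\subset K_t)$. Every local or global motif count is a sum of such indicators.

Write $v,\kappa,\nu,\nu^*$ for the number of vertices, number of components, matching number and fractional matching number of $J$. Then $\kappa\le\nu\le\nu^*\le v/2$. We use two standard half-integrality facts [15, Chapter 2].

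- **(F1)** Some $f:V(J)\to\{0,\frac12,1\}$ has $f(x)+f(y)\ge1$ for all $xy\in J$ and $\sum_x f(x)=\nu^*$. We fix one such $f$ for each $J$.
- **(F2)** $J$ contains vertex-disjoint edges and odd cycles that cover exactly $2\nu^*$ vertices and meet every component.

Let $\Psi_J$ be the function (1) for $J$. It is non-decreasing in both arguments, and doubling either multiplies it by at most $2^v$. Constants $C_k,c_k>0$ depend only on $k$, constants $C,c>0$ are absolute, and all may change between occurrences.

### 2.2 Algorithm Description and Key Intuition

Fix the largest number $k$ of edges in a subgraph of interest. We hash the vertices so that, on an event of known probability, all edges of $J$ receive large weights together. On that event $J$ is cheap to retain, and we estimate $J$ only there.

**Hash values.** Let $h_x=\sum_{r<4k}\xi_r x^r \bmod 1$, with the $\xi_r$ independent and uniform on $[0,1)$. Any $4k$ of the $h_x$ are independent and uniform. Indeed, a nonsingular integer Vandermonde matrix defines a surjective homomorphism of the torus, which preserves uniform measure.

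**Degree scales.** On arrival, each edge $i=xy$ receives a number $D_i\ge1$ that does not depend on any random choice.

- In *Mode A* we are given $\Delta$, possibly $\infty$, and $D_i=D=\max\{1,\Delta/m\}$.
- In *Mode B* nothing is given. We run the deterministic Misra–Gries summary [13] with $2m$ counters on the endpoints. At time $s$ it underestimates each degree by at most $s/m$. Adding $s/m$ gives $\overline{\deg}_s(x)\in[\deg_s(x),\deg_s(x)+s/m]$. We set $D_i=\max\{1,\overline{\deg}_i(x)/m,\overline{\deg}_i(y)/m\}$.

**Levels.** Let $\alpha\le\beta$ be the hash values of the endpoints of $i$, and let $d_i=\beta-\alpha$. Define

$$
g_i=\begin{cases} d_i & \text{if } d_i>1/D_i,\\ \min\{\alpha/D_i,\ \beta^2\} & \text{if } d_i\le 1/D_i,\text{ in Mode A},\\ \alpha d_i & \text{if } d_i\le 1/D_i,\text{ in Mode B},\end{cases}
\qquad \ell_i=\lfloor\log_2(1/g_i)\rfloor .
$$

**Weights.** The epoch of time $s$ is $j(s)=\max\{0,\lceil\log_2(s/m)\rceil\}$. The weight of edge $i$ at time $s$ is

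$$
w_{i,s}=a_{i,s}\,b_{i,s},\qquad b_{i,s}=2^{-j(s)}+\big(\ell_i-j(s)+1\big)_+^2 . \tag{2}
$$

The *adaptive rule* $a_{i,s}>0$ may be any measurable function of $h$, the stream so far, and the earlier samples and thresholds. The reservoir is then updated as in APS.

> **Algorithm 1: Hashed Adaptive Priority Sampling**
>
> Start with $\hat K_0=\emptyset$. For each arriving edge $s$:
> 1. Draw $u_s$ uniformly from $(0,1]$, compute $\ell_s$, and set $\hat K'_s=\hat K_{s-1}\cup\{s\}$.
> 2. If $s\le m$, set $z_s=0$ and $\hat K_s=\hat K'_s$.
> 3. Otherwise let $z_s$ be the least rank $w_{i,s}/u_i$ over $i\in\hat K'_s$. Remove the earliest edge attaining it to obtain $\hat K_s$.

For $\omega\ge1$, call the rule *$\omega$-balanced* if, on every history, all $a_{i,s}\ge1$ and at most $m/4$ edges of $\hat K'_s$ have $a_{i,s}>\omega$. The rule $a\equiv1$ is 1-balanced. So is any rule that boosts an adaptively chosen quarter of the reservoir by arbitrary amounts.

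### 2.3 Unbiased Estimators with Optimal Variance

The estimator of [1] is

$$
\hat S_{J,t}=\frac{I(J\subset\hat K_t)}{\prod_{i\in J}p_{i,t}},\qquad p_{i,t}=\min\Big\{1,\ \min_{i\le s\le t}\frac{w_{i,s}}{z_s}\Big\}.
$$

Let $J\subset K_t$ with $|J|\le k$, and put $L=j(t)$ and $Q=2^L$. In Mode A let $D_J=D$. In Mode B let $D_J$ be the largest of the numbers $D_i$ for $i\in J$ and $\overline{\deg}_t(x)/m$ for $x\in V(J)$. With $F=\min\{D_J,Q\}$, define an event $\mathcal A_{J,t}$ of probability $\pi_{J,t}$ as follows.

- If $F^2\le Q$, require $h_x\le F^{-1}(F^2/Q)^{f(x)}$ for all $x\in V(J)$. Then $\pi_{J,t}=F^{-v}(F^2/Q)^{\nu^*}$.
- If $F^2>Q$, take the intervals $[(r-1)/F,\,r/F)$ for $1\le r\le\lfloor F^2/Q\rfloor$. Require that each component of $J$ has all its hash values in one of them. Then $\pi_{J,t}=F^{-v}\lfloor F^2/Q\rfloor^{\kappa}$.

Our estimator is

$$
\hat T_{J,t}=\hat S_{J,t}\,\frac{I(\mathcal A_{J,t})}{\pi_{J,t}},
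$$

and it is zero whenever $J\not\subset\hat K_t$. Put $\Lambda=1$ in Mode A and $\Lambda=1+L$ in Mode B. All proofs are in Appendix A.

**Theorem 1 (Unbiased Subgraph Estimation with Optimal Variance).**

**(I)** *For every adaptive rule, every $J$ with $|J|\le m$, and every event $\mathcal A$ determined by $h$, we have $\mathbb E[\hat S_{J,t}I(\mathcal A)]=\mathbb P(\mathcal A)\,S_{J,t}$. In particular $\mathbb E[\hat T_{J,t}]=S_{J,t}$ for all $t$ and all $|J|\le k$.*

*Now let $t\ge m\ge8k^2$, $R=t/m$ and $|J|\le k$, and let the rule be $\omega$-balanced.*

**(II)** *In Mode A, if $K_t$ has maximum degree at most $\Delta$, then*

$$\mathbb E[\hat T_{J,t}^2]\le C_k\,\omega^{|J|}\,\Psi_J(R,D).$$

**(III)** *In Mode B, on every stream, with $\Delta_J=\max_{x\in V(J)}\deg_t(x)$,*

$$\mathbb E[\hat T_{J,t}^2]\le C_k\,(\omega\Lambda)^{|J|}\,\Psi_J\big(R,\max\{1,(\Delta_J+R)/m\}\big).$$

**(IV)** *In the setting of (II) or (III), let $|J\cup J'|\le k$. Then $\mathrm{Cov}(\hat S_{J,t},\hat S_{J',t})$ is zero if $J\cap J'=\emptyset$, and is at most $C_k(\omega\Lambda R)^{|J\cap J'|}$ otherwise.*

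Any weights can be written in the form (2), so part (I) with the sure event recovers the unbiasedness theorem of [1]. Part (IV) shows that the original estimator can still be used on the same reservoir. In Mode A with bounded $\omega$, its covariances are at most of the order given by independent sampling at rate $1/R$.

**Estimation at the Last Arrival.** As in [1], let $\tau_J$ be the time of the last edge of $J$, and let $J^{(0)}$ be $J$ without that edge. The copy $J$ can be counted at time $\tau_J$. The increments go to output counters, which are separate from the reservoir.

**Corollary 1.** *Let $H$ be any set of copies in $K_t$ of a motif $M$ with $k\ge2$ edges, such as the copies through a given edge. Then $\hat n=\sum_{J\in H}\hat T_{J^{(0)},\tau_J-1}$ is unbiased for $|H|$. In the setting of Theorem 1(II),*

$$\mathrm{Var}(\hat n)\le C_k\,\omega^{k-1}|H|^2\max_{e\in M}\Psi_{M\setminus e}(R,D).$$

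*In particular, the matrix $\mathrm A$ of per-edge triangle counts has an unbiased estimator with $\mathbb E\|\hat{\mathrm A}-\mathrm A\|_F^2\le C\omega^2R\bar D\,\|\mathrm A\|_F^2$.*

**Complexity Analysis.** As in [1], a real number occupies one word. The hash takes $4k$ words and $O(k)$ time per edge, and Mode B adds $O(m)$ words. Within an epoch $b_{i,s}$ is constant, so for non-decreasing $a_{i,s}$ the deferred updates of [1, Theorem 2] apply. When an epoch ends we update all probabilities, reset the running threshold and rebuild the heap. This takes $O(m)$ time, at most once per $m$ arrivals.

## 3 Lower Bounds

### 3.1 Optimality among One-Pass Algorithms

We consider two kinds of randomized algorithms. Both may know $M$, $t$ and $\Delta$. After the stream, each answers a query $J\cong M$ with a real number $T_J$.

- A *reservoir algorithm* keeps sets $\hat K_s\subset\hat K_{s-1}\cup\{s\}$ of size at most $m$, and has $T_J=0$ unless $J\subset\hat K_t$. It may use unlimited further memory.
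- An *$m$-bit algorithm* keeps an arbitrary state of $m$ bits. The time and its random string are available for free.

**Theorem 2 (Minimax Lower Bound).** *Let $M$ have $k$ edges, and let $t\ge\max\{m,k^2\}$ and $\Delta\ge k$. Consider streams of $t$ edges with maximum degree at most $\Delta$.*

**(I)** *Suppose that an algorithm of either kind has $\mathbb E[T_J]=S_{J,t}$ for all these streams and all $J\cong M$. If $\Delta\ge\sqrt t$ or $\nu(M)=\nu^*(M)$, then for some stream and some $J\cong M$,*

$$\mathbb E[T_J^2]\ge c_k\Psi_M(R,D).$$

*In the remaining case the bound holds with $\nu$ in place of $\nu^*$ in (1).*

**(II)** *Let $M$ be a triangle. Suppose that a reservoir algorithm outputs an unbiased $\hat{\mathrm A}$ that vanishes unless some set $\hat K_{s-1}\cup\{s\}$ contained a triangle. Then $\mathbb E\|\hat{\mathrm A}\|_F^2\ge cR\bar D\,\|\mathrm A\|_F^2>0$ for some stream.*

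The condition $\Delta\ge\sqrt t$ holds whenever $\Delta\ge m\ge R$. Hence, for every motif, Theorem 1(II) has the best possible dependence on $(R,D)$.

### 3.2 Limits of Product Estimators

Call nonnegative random variables $(X_e)_{e\in K_t}$ a *product scheme of size $m$* if at most $m$ of them are nonzero, and $X_J=\prod_{e\in J}X_e$ has mean 1 for all $J\subset K_t$ with $|J|\le m$. Under every weight rule, APS is such a scheme, with $X_J=\hat S_{J,t}$.

**Theorem 3 (Barrier for Product Estimators).** *Fix $R\ge3$ and a motif $M$ with $k\ge2$ edges.*

**(I)** *Let $K_t$ be a sufficiently large complete graph and $m=\lfloor t/R\rfloor$. For every product scheme of size $m$, the average of $\mathbb E[X_J^2]$ over the copies $J$ of $M$ is at least $\frac12\big(\frac{R}{10k}\big)^k$.*

**(II)** *For all sufficiently large $m$ and every weight rule, there is a stream with $Rm\le t\le2Rm$, maximum degree at most $m$ and $\mathrm A\ne0$, on which the last-edge triangle estimator of [1] satisfies*

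$$\mathbb E\|\hat{\mathrm A}-\mathrm A\|_F^2\ge(R^2/1800-1)\,\|\mathrm A\|_F^2 .$$

On the same streams, Theorem 1 and Corollary 1 give $O(R^{\nu^*})$ and $O(R)$ respectively. We have $\nu^*\le k-1$ unless $M$ is a matching.

## 4 Comparison & Discussion

The table lists orders of the worst-case second moment, for bounded $\omega$.

| Motif | APS, any weights (lower bound) | Ours, $\Delta\le m$ | Ours, general $\Delta$ | Ours, $\Delta=\infty$ |
|---|---|---|---|---|
| Wedge | $R^2$ | $R$ | $R\bar D$ | $R^2$ |
| Triangle | $R^3$ | $R^{3/2}$ | $\max\{R^{3/2},R\bar D\}$ | $R^2$ |
| 4-cycle | $R^4$ | $R^2$ | $\max\{R^2,R\bar D^2\}$ | $R^3$ |
| 4-clique | $R^6$ | $R^2$ | $\max\{R^2,R\bar D^2\}$ | $R^3$ |
| $r$-clique | $R^{r(r-1)/2}$ | $R^{r/2}$ | $\max\{R^{r/2},R\bar D^{r-2}\}$ | $R^{r-1}$ |

These are worst-case rates. We have not optimized the constants or run experiments. Hashing correlates copies that share vertices, so for a count with very many copies the original estimator can be the better choice, and Theorem 1(IV) keeps it available.

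Our bounds match up to constants for reservoir algorithms. Against $m$-bit algorithms there is also the difference between words and bits. The exact rate remains open when $\Delta<\sqrt t$ and $\nu<\nu^*$.

## 5 Related Work

Three lines of work are closest to ours.

*Priority and Threshold Sampling.* Priority sampling is due to Duffield, Lund and Thorup [6], and Szegedy [16] proved it nearly optimal for subset sums. Product estimators for graph streams were developed in [2, 1], with learned weights and deletions added in [18]. Ting [17] gave general conditions under which adaptive thresholds preserve unbiasedness. Our Lemma 1 restates the conditioning argument of these papers as a change of measure.

*Motif Counting with Fixed Memory.* Uniform reservoirs are analyzed for triangles in [4] and for connected motifs in [7]. The bound of [7] has order $|H|^2R^{k-1}$, and Corollary 1 replaces $R^{k-1}$ by $\max_e\Psi_{M\setminus e}$, which is never larger. Tiered sampling [5] adds reservoirs of sub-motifs and helps when those are rare. Recent work on four-cycles [12] uses fixed-budget sampling in its implementation and analyzes a fixed-rate version.

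*Correlated Sampling through Vertices.* Our two events build on known designs. At $F=1$ the first is the fractional vertex cover sampling of Kallaugher, Kapralov and Price [10]. At $F=Q$ the second is the coloring of Pagh and Tsourakakis [14]. The exponents $\nu^*$ and $v-\kappa$ for inclusion probabilities at preset rates come from those designs. Rates that depend on skew appear in the hybrid scheme of Kallaugher and Price [11] and in parallel join processing [3]. Jayaram and Kallaugher [9] obtain optimal space for the global triangle count by sampling wedge centers.

The hash-free reservoirs above and these fixed-rate designs are joined here by the weights (2), which attain the whole rate (1) under a hard memory cap without knowing $t$ or the motif. Our lower bound uses ideas from the hub instances of [11] and the posterior-bias analysis of [10]. The lower bound of [10] concerns linear sketches, whereas ours allows adaptive one-pass algorithms and concerns individual subgraph queries. A variance lower bound for two-table joins appears in [8].

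## Broader Impact

The results tell designers how much accuracy a given memory budget can buy in the worst case. They need no statistical model of the stream. Our sampler retains much of the neighborhood of a few vertices, which deserves attention when the edges are personal data.

## A Theorem Proofs

### Lemmas for Theorem 1

For $J\subset K_t$ with $|J|\le m$, the *$J$-protected run* is Algorithm 1 with the minimum in step 3 taken over $\hat K'_s\setminus J$. Write $\mathbb E_J$ for expectation in this run.

**Lemma 1.** *For every nonnegative function $\Phi$ of $h$ and $(\hat K_s,z_s)_{s\le t}$, we have $\mathbb E[\hat S_{J,t}\Phi]=\mathbb E_J[\Phi]$.*

*Proof.* Fix $h$ and all $u_e$ with $e\notin J$. This determines the protected run and its probabilities $p^J_{i,t}>0$.

Suppose $u_i<p^J_{i,t}$ for all $i\in J$. By induction on $s\le t$, the true run has the same weights as the protected run, no edge of $J$ has least rank, and both runs remove the same edge. Conversely, if $J\subset\hat K_t$ in the true run, then every removed edge was outside $J$. So the runs agree and $u_i\le p^J_{i,t}$ for all $i\in J$.

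The event $J\subset\hat K_t$ therefore has conditional probability $\prod_{i\in J}p^J_{i,t}$. On it, $\hat S_{J,t}$ is the reciprocal of this number and $\Phi$ takes its protected value. ∎

**Lemma 2.** *Let $t\ge m$. On $\mathcal A_{J,t}$, every $i\in J$ has $\ell_i\ge L$. Given $\mathcal A_{J,t}$, each $h_x$ with $x\in V(J)$ has density at most $2Q/F$. Also $1/\pi_{J,t}\le C_k\Psi_J(R,D_J)$.*

*Proof.* On the event, $d_i\le1/F$ for all $i\in J$. If $F=Q$, then $g_i\le\max\{d_i,1/D\}\le1/Q$ in Mode A, and $g_i\le d_i\le1/Q$ in Mode B.

If $F<Q$, then $F=D_J\ge D_i$, so $d_i\le1/D_i$. In both modes this gives $g_i\le\min\{\alpha/F,\beta^2\}$. When $F^2>Q$ we have $\alpha\le F/Q$. When $F^2\le Q$, either an endpoint has $f=1$ and $\alpha\le F/Q$, or both have $f=\frac12$ and $\beta^2\le1/Q$. Thus $g_i\le1/Q$ in all cases.

Given the event, $h_x$ is uniform on an interval of length at least $F/(2Q)$. Finally, the formulas for $\pi_{J,t}$ give $1/\pi_{J,t}\le2^\kappa\Psi_J(Q,D_J)$, and $Q\le2R$. ∎

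The next lemma controls the competing weights in all epochs at once. Put

$$q_s=(L-j(s)+1)^2,\qquad \bar b_e=\max_{e\le s\le t}\,b_{e,s}/q_s .$$

**Lemma 3.** *Assume the setting of Theorem 1(II) or (III). Let $U$ be a set of at most $2k$ vertices, and let $\mathcal A$ be an event of positive probability determined by $(h_x)_{x\in U}$. Suppose that, for some $F\ge1$, each $x\in U$ has $\deg_t(x)\le mF$ and $h_x$ has density at most $2Q/F$ given $\mathcal A$. Let $E^\circ$ be the set of edges of $K_t$ with at most one endpoint in $U$, and let $W=\sum_{e\in E^\circ}\bar b_e$. Then*

$$\mathbb E[W^k\mid\mathcal A]\le(C_k\Lambda m)^k.$$

*Proof.* **Step 1: single edges.** For $0\le j\le L$, $r\ge0$ and every vertex $x$,

$$
\mathbb P(\ell_e\ge j+r)\le3\Lambda(1+r)2^{-j-r},\qquad \sum_{e\in K_t,\ e\ni x}\frac1{D_e}\le\Lambda m. \tag{3}
$$

Consider Mode A. If $\eta\ge1/D$, then $g_e\le\eta$ implies $d_e\le\eta$, which has probability at most $2\eta$. If $\eta<1/D$, then $g_e\le\eta$ implies either that $d_e\le1/D$ and $\alpha\le\eta D$, or that $\beta\le\sqrt\eta$. These have total probability at most $3\eta$. The second bound follows from $\Delta\le mD$.

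In Mode B we have $g_e\ge\alpha d_e$, so $\mathbb P(g_e\le\eta)\le2\eta(1+\ln(1/\eta))$ for $\eta\le1$. The $r$-th edge at $x$ has $D_e\ge\max\{1,r/m\}$, so the sum in (3) is at most $m(1+\ln R)$. This proves (3).

**Step 2: a moment inequality.** Let $X_e\in[0,1]$ be a function of the hash values of the endpoints of $e$, and let $Y=\sum_{e\in E^\circ}X_e$. Suppose that

$$
\sum_{e}\mathbb E X_e\le C\Lambda m,\qquad \sum_{e\ni x}\sup_{\theta}\mathbb E[X_e\mid h_x=\theta]\le C\Lambda m\quad\text{for every }x. \tag{4}
$$

Take any vertex set $U'$ of size at most $4k-2$. Split the edges according to whether they have two, one or no endpoints in $U'$. By $4k$-wise independence,

$$\mathbb E[Y\mid(h_x)_{x\in U'}]\le8k^2+4kC\Lambda m+C\Lambda m\le C_k\Lambda m .$$

For $0\le r<k$, expand $I(\mathcal A)Y^r$ into terms $I(\mathcal A)X_{e_1}\cdots X_{e_r}$. Each term is determined by the hash values on $U'=U\cup e_1\cup\dots\cup e_r$, a set of at most $4k-2$ vertices. Hence

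$$
\mathbb E[Y^{r+1}\mid\mathcal A]\le C_k\Lambda m\;\mathbb E[Y^r\mid\mathcal A]\qquad(0\le r<k). \tag{5}
$$

**Step 3: splitting $W$.** If $\ell_e\le L$, the ratio $(\ell_e-j+1)_+/(L-j+1)$ is at most 1 and is non-increasing in $j\le L$. If $\ell_e>L$, it is at most $\ell_e-L+1$. Therefore

$$
\bar b_e\le\sum_{j=j(e)}^L\frac{2^{-j}}{(L-j+1)^2}+\min\Big\{1,\frac{(\ell_e-j(e)+1)_+^2}{q_e}\Big\}+(\ell_e-L+1)_+^2 .
$$

Let $W_0,W_1,W_2$ be the sums of the three terms over $E^\circ$. At most $m2^j$ edges have $j(e)\le j$, so $W_0\le2m$. In particular $\sum_e2^{-j(e)}/q_e\le2m$. Below we use the identity

$$(\ell-j+1)_+^2=\sum_{r\ge0}(2r+1)I(\ell\ge j+r).$$

For $W_1$, let $X_e$ be the second term. By (3), $\mathbb EX_e\le C\Lambda2^{-j(e)}/q_e$. Given the hash value of one endpoint, $d_e\le\eta$ has probability at most $2\eta$. Since $g_e=d_e$ unless $d_e\le1/D_e$,

$$\mathbb E[X_e\mid h_x=\theta]\le2/D_e+12\cdot2^{-j(e)}/q_e\qquad(x\in e).$$

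So (4) holds, and (5) gives $\mathbb E[W_1^k\mid\mathcal A]\le(C_k\Lambda m)^k$.

For $W_2$, write $W_2=\sum_{r\ge0}(2r+1)Y_r$, where $Y_r$ counts the $e\in E^\circ$ with $\ell_e\ge L+r$. These indicators have mean at most $3\Lambda/Q$, and mean at most $2/D_e+2/Q$ given one endpoint. As $t\le mQ$, they satisfy (4).

Conditioning on $\mathcal A$ does not affect an edge disjoint from $U$. For each of the at most $2kmF$ other edges of $E^\circ$, it multiplies the probability by at most $2Q/F$. Thus (3) gives

$$\mathbb E[Y_r\mid\mathcal A]\le(t+4kmQ)\,\frac{3\Lambda(1+r)2^{-r}}{Q}\le C_k\Lambda m(1+r)2^{-r}.$$

By (5), $\mathbb E[Y_r^k\mid\mathcal A]\le(C_k\Lambda m)^k(1+r)2^{-r}$. The series $\sum_r(2r+1)\big((1+r)2^{-r}\big)^{1/k}$ converges, so Minkowski's inequality finishes the proof. ∎

### Proof of Theorem 1

Both estimators vanish on subgraphs not contained in $K_t$, so assume $J,J'\subset K_t$. Part (I) is Lemma 1 with $\Phi=I(\mathcal A)$.

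**(II) and (III).** If $t=m$ then $\hat T_{J,t}=1$, so let $t>m$. Write $\mathcal A=\mathcal A_{J,t}$. By Lemma 1,

$$
\mathbb E[\hat T_{J,t}^2]=\frac1{\pi_{J,t}}\,\mathbb E_J\Big[\prod_{i\in J}p_{i,t}^{-1}\ \Big|\ \mathcal A\Big]. \tag{6}
$$

Take $U=V(J)$. Each $x\in U$ has $\deg_t(x)\le\min\{mD_J,t\}\le mF$. With Lemma 2, this shows that Lemma 3 applies.

Let $n=\lceil m/2\rceil$, and let $Z$ be the $n$-th largest value of $\bar b_e/u_e$ over $e\in E^\circ$. Consider a time $m<s\le t$ in the protected run. At most $2k^2\le m/4$ edges of $\hat K'_s$ lie inside $U$, and at most $m/4$ have $a_{e,s}>\omega$. At least $n$ edges remain. Each lies in $E^\circ$, hence outside $J$, and so satisfies $z_s\le w_{e,s}/u_e\le\omega q_s\bar b_e/u_e$. Therefore

$$
z_s\le\omega q_sZ\qquad\text{for all }s\le t. \tag{7}
$$

A union bound over $n$-subsets of $E^\circ$ gives

$$\mathbb P(Z>\lambda\mid h)\le\frac{(W/\lambda)^n}{n!}\le\Big(\frac{6W}{m\lambda}\Big)^n.$$

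Since $n\ge2k$, integration yields $\mathbb E[Z^k\mid h]\le2(6W/m)^k$. By Lemma 3 and Jensen's inequality,

$$
\mathbb E[Z^r\mid\mathcal A]\le C_k\Lambda^r\qquad(1\le r\le k). \tag{8}
$$

On $\mathcal A$, Lemma 2 gives $w_{i,s}\ge q_s$ for $i\in J$ and $i\le s\le t$. By (7), $p_{i,t}^{-1}\le\max\{1,\omega Z\}$. Combining (6), (8) and Lemma 2,

$$\mathbb E[\hat T_{J,t}^2]\le C_k(\omega\Lambda)^{|J|}\Psi_J(R,D_J).$$

In Mode A this is (II). In Mode B we have $D_J\le\max\{1,(\Delta_J+R)/m\}$, which gives (III).

**(IV).** By Lemma 1,

$$\mathbb E[\hat S_{J,t}\hat S_{J',t}]=\mathbb E_{J\cup J'}\prod_{i\in J\cap J'}p_{i,t}^{-1}.$$

This equals 1 if the sets are disjoint or $t=m$. Otherwise apply Lemma 3 with $U=V(J\cup J')$, the sure event, and $F=Q$. Then (7) and (8) hold for the $(J\cup J')$-protected run.

Since $r^2\le3\cdot2^{r-1}$ for integers $r\ge1$, we always have $w_{i,s}\ge2^{-j(s)}\ge q_s/(3Q)$. Thus $p_{i,t}^{-1}\le\max\{1,3Q\omega Z\}$, and (8) gives the claim. ∎

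### Proof of Corollary 1

Each summand has mean 1 by Theorem 1(I). It equals 1 if $\tau_J-1\le m$. Otherwise Theorem 1(II) and the monotonicity of $\Psi$ bound its second moment, and Minkowski's inequality bounds that of the sum. For triangles, $M\setminus e$ is a wedge, with $\Psi=R\bar D$. Summing over the entries of $\mathrm A$ gives the last claim. ∎

### Proof of Theorem 2

Choose vertex-disjoint edges and odd cycles of $M$, called *seeds*, that meet every component. Odd cycles are allowed only if $\Delta\ge\sqrt t$. Let the seeds cover $2\sigma$ vertices. We prove the lower bound $c_kR^\sigma\bar D^{v-2\sigma}$. Part (I) then follows from three choices: one edge per component ($\sigma=\kappa$), a maximum matching ($\sigma=\nu$), and (F2) ($\sigma=\nu^*$).

**The random stream.** The vertices $x$ of $M$ receive disjoint classes $V_x$ and random targets $\phi(x)\in V_x$. Each edge $xy$ of $M$ has one *phase*, which presents a list of *candidate* edges between $V_x$ and $V_y$. Phases are grouped into *stages*. The targets of a stage are drawn after its phases, independently of the past. The seeds come first.

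1. *Seed edge $xy$.* The candidates form a perfect matching between classes of size $\lfloor t/k\rfloor$. The pair $\phi(x)\phi(y)$ is a uniform candidate.
2. *Seed cycle.* Its classes have size $n=\lfloor\sqrt t/k\rfloor$. Each cycle edge $xy$ has a phase with candidates $V_x\times V_y$. After these phases, the targets are drawn uniformly and independently.
3. *Attachment.* While some vertex has no target, take such a vertex $y$ adjacent to a vertex $x$ that has one, by a fixed rule. Let $|V_y|=\lfloor\min\{\Delta,t\}/k\rfloor$. The candidates are $\{\phi(x)\}\times V_y$, and $\phi(y)$ is uniform.
4. *Remaining edge $xy$.* The only candidate is $\phi(x)\phi(y)$.

Each phase has at most $t/k$ candidates and adds at most $\Delta/k$ to any degree. All candidates are distinct. We pad the stream to length $t$ with fixed isolated edges and query $J=\phi(M)$.

We will give each candidate a number $\gamma_e\in[0,1]$, determined by the end of its phase, such that

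$$
\mathbb E\Big[\sum_{e\text{ in a phase}}\gamma_e\ \Big|\ \text{everything before that phase}\Big]\le2m,\qquad \mathbb E[T_J^2]\cdot\mathbb E\prod_{e\in J}\gamma_e\ge4^{-k}. \tag{9}
$$

**Reservoir algorithms.** Insert every candidate, and let $\gamma_e$ indicate that $e$ is in the reservoir at the end of its phase. The first part of (9) is immediate. A discarded edge never returns, so $T_J=0$ unless $\prod_{e\in J}\gamma_e=1$. Cauchy–Schwarz and $\mathbb ET_J=1$ give the second part.

**$m$-bit algorithms.** Give each position in each candidate list an independent uniform sign $\chi_e$. Insert the candidate if $\chi_e=1$. Otherwise insert an isolated edge reserved for that position. Let $\rho$ be the algorithm's random string, drawn at the start, and let $\Sigma_i$ be its state after phase $i$.

Condition on $\mathcal T=(\rho,\phi,\Sigma_1,\dots,\Sigma_k)$. The constraint on phase $i$ is that its sign vector takes $\Sigma_{i-1}$ to $\Sigma_i$. So the sign vectors of the phases are conditionally independent, each uniform subject to its own constraint. Let $\gamma_e=\mathbb E[\chi_e\mid\mathcal T]^2$. For $e$ in phase $i$, this depends only on $\rho$, $\Sigma_{i-1}$, $\Sigma_i$ and the candidate list of that phase.

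Now condition on everything before phase $i$, so that $\gamma_e=\mathbb E[\chi_e\mid\Sigma_i]^2$. The signs of the phase are independent, and a sign with mean $\mu$ has entropy at most $1-\mu^2/2$ bits. Writing $\mathrm{MI}$ for mutual information,

$$m\ge\sum_e\mathrm{MI}(\chi_e;\Sigma_i)\ge\tfrac12\sum_e\mathbb E\gamma_e .$$

This is the first part of (9). For the second, put $\chi_J=\prod_{e\in J}\chi_e$. Unbiasedness on every stream gives $\mathbb E[T_J\chi_J]=\mathbb E[S_{J,t}\chi_J]=2^{-k}$. Also $T_J$ is determined by $\mathcal T$, and $\mathbb E[\chi_J\mid\mathcal T]^2=\prod_{e\in J}\gamma_e$. Cauchy–Schwarz completes (9).

**Bounding the product.** Given everything before a stage, we bound the expected product of $\gamma_e$ over the edges of $J$ in that stage. By (9) and the uniform choice of target, a seed edge contributes at most $C_k/R$. An attachment contributes at most $\min\{1,2m/|V_y|\}\le C_k/\bar D$. A remaining edge contributes at most 1.

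For a seed cycle of length $r$, arrange the $\gamma_e$ of its phases in $n\times n$ matrices $\Gamma_1,\dots,\Gamma_r$, in cyclic order. Averaging over the targets gives

$$
n^{-r}\,\mathrm{tr}(\Gamma_1\cdots\Gamma_r)\le n^{-r}\prod_i\|\Gamma_i\|_F\le n^{-r}\prod_i\Big(\sum_{e\text{ in phase }i}\gamma_e\Big)^{1/2}.
$$

Apply (9) and Jensen's inequality to one phase at a time, starting from the last. The expectation is at most $(2m/n^2)^{r/2}\le C_kR^{-r/2}$.

Multiplying over the stages,

$$
\mathbb E\prod_{e\in J}\gamma_e\le C_kR^{-\sigma}\bar D^{-(v-2\sigma)}. \tag{10}
$$

By (9), the required bound holds on average over the stream and query. It therefore holds for some stream and query.

**(II).** Use one seed edge, one attachment and one remaining edge, and insert all candidates. The stream has exactly one triangle. It lies in some $\hat K_{s-1}\cup\{s\}$ only if its first two edges both have $\gamma_e=1$. By the proof of (10), this has probability at most $C/(R\bar D)$. Fix a stream for which that bound holds. Cauchy–Schwarz then shows that the estimate of each nonzero entry of $\mathrm A$ has second moment at least $cR\bar D$. ∎

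### Proof of Theorem 3

**Lemma 4.** *Let $X$ be a product scheme of size $m$ on $K_t$, with $t/m\ge R\ge2$, and let $p=\lceil\log_2R\rceil$. Let $J=(e_1,\dots,e_k)$ be a random tuple of distinct edges, independent of $X$. Suppose that each $e_i$ is uniform on $K_t$, and that $\mathbb P(e_j=e'\mid e_i=e)\le\delta$ for all $j\ne i$ and all $e,e'$. If $kp\le m$ and $k^2p\delta R^k\le1$, then*

$$\mathbb E[X_J^2]\ge\tfrac12\big(\tfrac{R}{10k}\big)^k.$$

*Proof.* Let $Y_i=X_{J\setminus e_i}I(X_{J\setminus e_i}\le R^k)$ and $\bar Y_i=\mathbb E[Y_i\mid X,e_i]$. We first show that $\mathbb E[\bar Y_i^{\,p}]\le2^p$.

Given $e_i=e$, this moment is the expected product of the values of $Y_i$ on $p$ independent tuples $J_1,\dots,J_p$, each conditioned to have $e$ in position $i$. Call $r$ *bad* if $J_r\setminus e$ meets an earlier tuple. Given the earlier tuples, this has probability at most $k^2p\delta\le R^{-k}$.

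Bound each bad factor by $R^k$. The other sets $J_r\setminus e$ are pairwise disjoint and have at most $m$ edges in total. So the product of their factors has expectation at most 1 over $X$. Hence the moment is at most $\mathbb E[(R^k)^{\#\text{bad}}]\le2^p$.

Since $\mathbb P(X_{e_i}>0)\le1/R$, Hölder's inequality gives

$$\mathbb E[Y_iI(X_{e_i}>0)]\le2R^{-1+1/p}\le4/R .$$

Put $\eta=1/(10k)$ and suppose $X_J\le(\eta R)^k$. Then some $i$ has $X_{e_i}\le\eta R$. For this $i$, either $X_{e_i}\le\eta$ or $X_{J\setminus e_i}\le R^k$. Consequently

$$
X_J\,I\big(X_J\le(\eta R)^k\big)\le\sum_{i=1}^k\Big(\eta X_{J\setminus e_i}+\eta R\,Y_iI(X_{e_i}>0)\Big).
$$

The right side has expectation at most $5k\eta=\frac12$. As $\mathbb EX_J=1$, we get $\mathbb E[X_JI(X_J>(\eta R)^k)]\ge\frac12$, and the lemma follows. ∎

**(I).** Embed $M$ uniformly at random in the complete graph on $n$ vertices. Each edge of the image is uniform. Given one of them, any other has an endpoint that is uniform among the remaining $n-2$ vertices. So we may take $\delta=2/(n-2)$, and Lemma 4 applies for large $n$.

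**(II).** Let $R_0=2R/3$. Fix an even $d\ge1+4\lceil\log_2R_0\rceil R_0^2$, and let $m\ge d$. First stream $\lceil R_0m/d\rceil$ disjoint stars with $d$ edges each, ending at time $t_0$. Then stream a uniformly random perfect matching on the leaves of each star. The length $t=3t_0/2$ lies in $[Rm,2Rm]$, the maximum degree is $d$, and every edge lies in exactly one triangle.

For a uniform triangle $J$, the wedge $J^{(0)}$ is a uniform pair of edges in a uniform star, independent of the run up to time $t_0$. Order the pair at random and apply Lemma 4 with $k=2$, $R_0$ and $\delta=1/(d-1)$. This gives

$$\mathbb E[\hat S^2_{J^{(0)},t_0}]\ge R_0^2/800=R^2/1800.$$

By Lemma 1, $\mathbb E[\hat S_{J^{(0)},s}^2]=\mathbb E_{J^{(0)}}\prod_{i\in J^{(0)}}p_{i,s}^{-1}$, which is non-decreasing in $s\ge t_0$. So the same lower bound holds for $\hat S_{J^{(0)},\tau_J-1}$, the estimate that [1] assigns to each edge of $J$. The relative squared error of $\hat{\mathrm A}$ is the average of these second moments minus 1. Some choice of the matchings attains the bound. ∎

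## B Example: Local Triangle Counts

Take Mode A with $\Delta\le m$ and $a\equiv1$. An edge with hash values $\alpha\le\beta$ has $g=\min\{\alpha,\beta^2\}$. For a wedge, $f$ equals 1 at the center $x$ and 0 at the leaves, so its event is $h_x\le1/Q$.

When an edge $yz$ arrives at time $s$, let $Q=2^{j(s-1)}$. For each $x$ with $xy,xz\in\hat K_{s-1}$ and $h_x\le1/Q$, add

$$\frac{Q}{p_{xy,s-1}\;p_{xz,s-1}}$$

to the counts of $xy$, $xz$ and $yz$. Then update the reservoir by Algorithm 1. By Corollary 1, the resulting matrix is unbiased and has relative squared Frobenius error $O(t/m)$ at every time $t\ge m$.
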